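\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathcal T}
\newcommand{\Q}{\mathcal Q}
\newcommand{\Y}{\mathcal Y}
\newcommand{\SW}{\mathcal S_{\mathbf W}}
\newcommand{\GW}{\mathbb G_{\mathbf W}}
\newcommand{\tp}{^{\mathrm T}}
\newcommand{\ba}{\mathbf a}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bO}{\mathbf O}
\newcommand{\bth}{\boldsymbol\theta}
\newcommand{\bom}{\boldsymbol\omega}
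\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bSig}{\boldsymbol\Sigma}

\begin{document}
\title{Exchangeable simplex tensors:\\ optimization landscape, blind recovery, and beyond}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Apart from three small cases, the robust eigenvectors of a regular simplex tensor are the $n$ vertices of the simplex. Can an unknown simplex also be recovered from general data generated by it? We study mixtures $\by=\sum_i x_i\ba_i$ of $n$ affinely independent points, where the weights sum to one and have an arbitrary unknown exchangeable law.
We first show that a nonzero traceless tensor of order $3\le m<(n+3)/2$ with the symmetries of the regular simplex, contracted with itself along all but two modes, is a \emph{positive} multiple of the fourth-order regular simplex tensor plus an isotropic term.
This leads to a single algorithm for all laws with bounded kurtosis. Let $s$ be the largest standard deviation with which a bounded Lipschitz statistic of the whitened law responds to a random rotation. If $n$ exceeds an absolute constant and $s\ge e^{-n/200}$, the simplex is recovered, up to an unavoidable homothety, in time polynomial in $n$, $1/s$ and the inverse accuracy. Conversely, for every law, statistical query algorithms with Lipschitz queries need cost of order $s^{-2}$ merely to detect that the data are not elliptical.
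As a consequence, with no lower bound on $s$, every such distribution with bounded kurtosis can be learned in polynomial time to any fixed relative Wasserstein accuracy, in whitened coordinates. Finally, non-ellipticity always identifies the simplex up to homothety, unless $n=3,5,8$ or $9$.
\end{abstract}

\section{Introduction}

Tensor eigenpairs are a basic tool for estimating latent structure from higher-order statistics. One whitens the data, forms a moment tensor, and computes its robust eigenvectors, which are the attracting fixed points of the tensor power method (TPM). This procedure is well understood for orthogonally decomposable tensors \cite{AGHKT}.

The next case is the regular simplex tensor. Muller, Robeva and Usevich \cite{MRU} conjectured that its only robust eigenvectors are the vectors in the frame. Czaplinski, Raasch and Steinberg \cite{CRS} treated the triangle, and Wang \cite{Wang} proved the conjecture, apart from three exceptional cases, by determining the optimization landscape. Wang also pointed out that this tensor is too special for most applications, and asked for an extension to more general data with an underlying simplex, as found in remote sensing and topic modeling.

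The known answers concern particular laws. Anderson, Goyal and Rademacher \cite{AGR} recovered a simplex from uniform samples, answering a question of Frieze, Jerrum and Kannan \cite{FJK}. Dirichlet weights were treated in \cite{LDA}, and normalized infinitely divisible weights in \cite{AA}. All three works use an explicit formula for the third moment.

For \emph{independent} sources no formula is needed. Non-Gaussianity identifies the mixing matrix \cite{Comon}, and nonzero cumulants of any fixed order suffice to compute it \cite{GVX}. Weights that sum to one are dependent, however. The recent relaxations of independence in \cite{MZ,RSZ} impose zero patterns on a cumulant tensor and do not address the simplex.

In this paper, we keep only the symmetry of the regular simplex tensor: the weights are exchangeable, and their law is otherwise unknown. The main contributions are as follows.
\begin{itemize}
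\item Every nonzero traceless tensor of order $3\le m<(n+3)/2$ that has the symmetries of the simplex is reduced, by one self-contraction, to the regular simplex tensor of order four (Theorem \ref{thm.land}).
\item For large $n$ and bounded kurtosis, one algorithm recovers the simplex up to homothety. Its cost is polynomial in a quantity that is, law by law, a lower bound for statistical query algorithms with Lipschitz queries. This holds whenever that quantity is subexponential (Theorems \ref{thm.rec} and \ref{thm.low}).
\item Without any non-degeneracy condition, the whole class with bounded kurtosis is learned in polynomial time to any fixed relative Wasserstein accuracy (Theorem \ref{thm.learn}).
\end{itemize}

Several tools are borrowed. Measuring non-uniformity by spherical harmonics goes back at least to Gin\'e \cite{Gine}. Characterizations of the same type, with matching statistical query bounds, are known for single-index models \cite{DPLB,JKMS}. Our lower bound uses the standard variance argument in Kearns' model \cite{Kearns}, and our hard example uses moment matching by Gaussian quadrature as in \cite{DKS}. The new ingredient is Theorem \ref{thm.land}, which turns any detected anisotropy of order $m<(n+3)/2$ into all $n$ vertex directions.

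Section \ref{sec.pre} gives the definitions and the main theorems, which are proved in Sections \ref{sec.land}--\ref{sec.low}. Section \ref{sec.id} settles identifiability for all $n$, and Section \ref{sec.con} discusses limitations. Standard facts are collected in the Appendix.

\section{Preliminaries}\label{sec.pre}

Throughout, $n\ge3$ and $d=n-1$. Tensors are real and symmetric, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The contraction of $\T$ with $\bv$ along $k$ modes is $\T\bv^k$. A tensor of order $m$ is identified with the form $\T\bv^m$, and it is \emph{traceless} if this form is harmonic. An orthogonal matrix acts on all modes of a tensor.

We write $W_2$ for the quadratic Wasserstein distance between the laws of two random vectors, and $\bom$ for a uniform unit vector that is independent of everything else. Running times count real arithmetic operations, square roots, comparisons and random draws. Constants $C$ are absolute unless stated otherwise.

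\subsection{Regular simplex frame and tensor}

A \emph{regular simplex frame} $\mathbf W=[\bw_1,\dots,\bw_n]$ consists of unit vectors in $\R^d$ with $\bw_i\tp\bw_j=-1/d$ for $i\ne j$. As in \cite{Wang}, we use the isometry
\begin{equation}\label{eq.lift}
\bv\mapsto\bu=\sqrt{d/n}\,\mathbf W\tp\bv
\end{equation}
from $\R^d$ onto $\mathbb H=\{\bu\in\R^n:\sum_iu_i=0\}$. The group $\GW\cong S_n$ of orthogonal maps that permute the frame acts on $\mathbb H$ by permuting coordinates. It is irreducible and generated by reflections. By an \emph{exchangeable simplex tensor} we mean a tensor fixed by $\GW$. The basic example is
\[
\SW=\sum_{i=1}^n\bw_i^{\circ4},\qquad \SW\bv^4=\sum_{i=1}^n(\bw_i\tp\bv)^4=\frac{n^2}{d^2}\sum_{i=1}^nu_i^4 .
\]
The mean of this form over the unit sphere is $\lambda_0=3n/(d(n+1))$.

A unit eigenvector of a fourth-order tensor $\Q$, with positive eigenvalue, is \emph{robust} if the Jacobian of the TPM map $\bv\mapsto\Q\bv^3/\|\Q\bv^3\|$ at that vector has spectral radius less than one.

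\subsection{Exchangeable simplex model}

\begin{definition}\label{def.model}
Let $\ba_1,\dots,\ba_n\in\R^d$ be affinely independent. Let $\bx\in\R^n$ be a non-constant random vector with finite variance and $\sum_ix_i=1$, whose law is invariant under permutations. One observes independent copies of
\[
\by=\sum_{i=1}^nx_i\ba_i .
\]
The model has \emph{kurtosis at most} $\kappa$ if $\E(x_1-1/n)^4\le\kappa\,(\operatorname{Var}x_1)^2$.
\end{definition}

The weights are allowed to be negative. Let $\bmu$ and $\bSig$ be the mean and covariance of $\by$, and let $\bz=\bSig^{-1/2}(\by-\bmu)$. Exchangeability gives $\bmu=\frac1n\sum_i\ba_i$ and $\operatorname{Cov}\bx=\sigma^2(\mathbf I-\frac1n\mathbf 1\mathbf 1\tp)$ with $\sigma>0$. Hence the matrix with columns $\sigma\bSig^{-1/2}(\ba_i-\bmu)$ has orthonormal rows that are orthogonal to $\mathbf 1$. Its normalized columns $\bw_i$ therefore form a regular simplex frame. The map (\ref{eq.lift}) sends $\bz$ to $(\bx-\frac1n\mathbf 1)/\sigma$, so the law of $\bz$ is $\GW$-invariant. In the coordinates of $\mathbb H$, kurtosis at most $\kappa$ gives
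\begin{equation}\label{eq.mom}
\E z_i^4\le\kappa,\qquad \E\|\bz\|^4\le\kappa n^2 .
\end{equation}

Replacing $\ba_i$ by $\bmu+t(\ba_i-\bmu)$, with $t\neq0$, and rescaling the weights leaves $\by$ unchanged. So the simplex can be recovered at best up to such a \emph{homothety}. This amounts to finding $\mathbf W$ up to order and one global sign.

\begin{definition}[Visibility]\label{def.vis}
Let $\bO$ be a Haar distributed orthogonal matrix. The visibility of the model is
\[
s=\sup_\varphi\Big(\operatorname{Var}_{\bO}\,\E_{\bz}\,\varphi(\bO\bz)\Big)^{1/2},
\]
where the supremum is over all $1$-Lipschitz functions $\varphi:\R^d\to[-1,1]$.
\end{definition}

The visibility depends only on the law of $\bx$. It vanishes exactly when the law of $\bz$ is rotation invariant, that is, when $\by$ is \emph{elliptical}.

\subsection{Main focus of this work}

In orders three and four, every traceless exchangeable simplex tensor is a multiple of one known tensor. If a moment tensor of these orders is far from isotropic, the existing approach therefore applies. There are two difficulties in general. First, any fixed number of moments can be almost exactly isotropic while the law is far from elliptical (Section \ref{sec.low}). Second, in order $m$ there is one independent traceless invariant for each partition of $m$ into parts from $\{3,\dots,n\}$, and the data provide an unknown combination of them. The first theorem deals with all combinations at once.

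\begin{theorem}\label{thm.land}
Let $3\le m<(n+3)/2$, and let $\T\ne0$ be a traceless tensor of order $m$ that is fixed by $\GW$. Define a fourth-order tensor by $\Q\bv^4=\|\T\bv^2\|^2$. Then:

(1): $\Q\bv^4=a\|\bv\|^4+b\,\SW\bv^4$ for some $a,b\in\R$, and
\begin{equation}\label{eq.b}
b\ \ge\ \frac{2(n-1)(n+3-2m)}{n(n-2)(n-3)(m-1)}\,\|\T\|^2>0 .
\end{equation}

(2): The local maximizers of $\Q\bv^4$ on the unit sphere are exactly $\pm\bw_1,\dots,\pm\bw_n$, and so are the robust eigenvectors of $\Q$.
\end{theorem}

The main result is the following. Note that the exponent does not depend on the law.

\begin{theorem}\label{thm.rec}
There are absolute constants $n_0,C$ and a randomized algorithm with the following property. Let $n\ge n_0$, $0<\alpha<1$ and $e^{-n/200}\le s_0\le1$, and let the model have kurtosis at most $\kappa$. Given $\kappa,\alpha,s_0$, the algorithm uses at most $(n\kappa/(\alpha s_0))^C$ samples and operations. With probability at least $0.9$, it does one of the following:

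(1): it returns $\mathbf b_1,\dots,\mathbf b_n$ such that, after relabeling and one global change of sign, $\|\bSig^{-1/2}\mathbf b_i-\bw_i\|\le\alpha$ for all $i$;

(2): it reports, correctly, that $s<s_0$.
\end{theorem}

The next theorem needs no lower bound on $s$. Since $\E\|\bz\|^2=n-1$, an error of $\varepsilon\sqrt n$ is a relative error of about $\varepsilon$.

\begin{theorem}\label{thm.learn}
For all $\varepsilon>0$ and $\kappa\ge1$ there is a constant $A$ such that the following holds for every model with kurtosis at most $\kappa$.

(1): With $n^A$ samples and operations, one can construct a sampler for a random vector $\by'$ such that $W_2(\bSig^{-1/2}\by,\bSig^{-1/2}\by')\le\varepsilon\sqrt n$ with probability at least $0.8$.

(2): If $n\ge A$ and $W_2(\bz,\|\bz\|\bom)>\varepsilon\sqrt n$, then outcome (1) of Theorem \ref{thm.rec} is obtained, with probability at least $0.9$, from $(n/\alpha)^A$ samples and operations.
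\end{theorem}

A \emph{statistical query algorithm} does not see samples. It adaptively submits $q$ functions $\varphi:\R^d\to[-1,1]$ and receives their expectations up to an adversarial error $\tau$. We require the queries to be $L$-Lipschitz for some $L\ge1$, and call $qL^2/\tau^2$ the \emph{cost}. This covers arbitrary bounded queries when the whitened data carry additive noise $N(\mathbf 0,L^{-2}\mathbf I)$, because convolution with the noise makes a query $L$-Lipschitz.

\begin{theorem}\label{thm.low}
Let such an algorithm be run on the law of $\bO\bz$, where $\bO$ is Haar distributed.

(1): For every model, with probability at least $1-s^2qL^2/\tau^2$, all queries can be answered as if the law were that of $\|\bz\|\bom$. In particular, the probability that an output vector lies within $1/2$ of some $\pm\bO\bw_i$ is at most $s^2qL^2/\tau^2+2ne^{-d/8}$.

(2): For every $A$ there is $\varepsilon>0$ such that, for all large $n$, some model with kurtosis at most $5$ requires cost at least $n^A$ to be learned within $\varepsilon\sqrt n$ in $W_2$ with probability $1/2$.
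\end{theorem}

Thus, in the range of Theorem \ref{thm.rec}, recovering the whole simplex is at most polynomially more expensive than detecting non-ellipticity by such queries. For these algorithms, the exponent in Theorem \ref{thm.learn} must also grow as $\varepsilon\to0$.

\section{Optimization landscape}\label{sec.land}

The idea is to compare the mean of $\Q\bv^4$ with its value in the direction of an edge of the simplex. In that direction a parity constraint is available.

\begin{proof}[Proof of Theorem \ref{thm.land}]
Assume that $\|\T\|=1$.

(1): An invariant form on $\mathbb H$ is a polynomial in the power sums $\sum_iu_i^k$ with $k\ge2$. Since $\Q\bv^4$ is an invariant quartic, it has the stated shape. Likewise, the invariant quadratic form $\|\T\bv\|^2$ is a multiple of $\|\bv\|^2$. Its trace is one, so
\begin{equation}\label{eq.one}
\|\T\bv\|^2=\|\bv\|^2/d .
\end{equation}

Fixing $m-2$ indices of $\T$ gives a traceless symmetric matrix $\mathbf B$, and the mean of $(\bv\tp\mathbf B\bv)^2$ over the sphere is $2\|\mathbf B\|^2/(d(d+2))$. Summing over these matrices gives
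\begin{equation}\label{eq.mean}
a+b\lambda_0=\frac{2}{d(n+1)} .
\end{equation}

Let $\mathbf e=(\bw_1-\bw_2)/\|\bw_1-\bw_2\|$. The reflection $\mathbf I-2\mathbf e\mathbf e\tp$ belongs to $\GW$. Write $\T$ in an orthonormal basis whose first vector is $\mathbf e$. Choose a random multi-index $(i_1,\dots,i_m)$ with probability $t_{i_1\dots i_m}^2$, and let $N$ be the number of its entries equal to $1$. The reflection multiplies $t_{i_1\dots i_m}$ by $(-1)^N$ and fixes $\T$. So $N$ is even almost surely, and therefore $N(N-1)\ge N$. By the symmetry of $\T$ and (\ref{eq.one}),
\begin{equation}\label{eq.par}
\|\T\mathbf e^2\|^2=\frac{\E N(N-1)}{m(m-1)}\ \ge\ \frac{\E N}{m(m-1)}=\frac{\|\T\mathbf e\|^2}{m-1}=\frac1{d(m-1)} .
\end{equation}
The left side equals $a+bn^2/(2d^2)$. Subtracting (\ref{eq.mean}) yields
\[
b\,\frac{n(n-2)(n-3)}{2d^2(n+1)}\ \ge\ \frac{n+3-2m}{d(m-1)(n+1)} .
\]
The hypothesis forces $n\ge4$, so this is (\ref{eq.b}).

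(2): Since $b>0$, the forms $\Q\bv^4$ and $\SW\bv^4$ have the same local maximizers on the sphere. These are the $\pm\bw_i$, by Wang's theorem (Lemma \ref{lem.wang}).

At an eigenvector with eigenvalue $\lambda>0$ and TPM Jacobian $\mathbf J$, the Hessian on the tangent space is $4\lambda(\mathbf J-\mathbf I)$. Hence robust eigenvectors are local maximizers, as observed in \cite{Wang}. It remains to check $\bw_i$. Its eigenvalue is $\lambda=a+b(1+d^{-3})$, and $\mathbf J$ acts on $\bw_i^\perp$ as the scalar $(a+3bn/d^3)/\lambda$. Evaluating $\Q\bv^4\ge0$ at $\bu=\frac12(1,1,-1,-1,0,\dots,0)\tp$ gives $a\ge-bn^2/(4d^2)\ge-4b/9$. So $\lambda>5b/9$, and the scalar exceeds $-1$. It is less than $1$ because $3n<d^3+1$.
\end{proof}

\begin{remark}
For $m=3$ we have $N\in\{0,2\}$, so (\ref{eq.b}) is an equality. The range of $m$ cannot be enlarged for $n=8$. In that case $\GW$ lies in the reflection group $E_7$, which has a nonzero traceless invariant of order $6$ but only isotropic invariants of order $4$ \cite{Hum}. For this tensor, $b=0$.
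\end{remark}

\section{Proof for Theorem \ref{thm.rec}}\label{sec.rec}

The proof has three steps.
\begin{itemize}
\item Lemma \ref{lem.det} finds a traceless exchangeable simplex tensor of order at most $n/4$ whose norm is polynomial in $s_0/n$.
\item This tensor may have exponentially many entries. Lemma \ref{lem.ker} computes its self-contraction without writing it down.
\item Theorem \ref{thm.land} then provides an approximation of $\SW$, and Lemma \ref{lem.tpm} extracts the frame from it.
\end{itemize}
We state the lemmas, prove the theorem, and then prove the lemmas.

\subsection{Weighted harmonic moments}

For a unit vector $\bth$, let $\Y_m(\bth)$ be the traceless part of $\bth^{\circ m}$, scaled to norm one. Its properties are listed in Lemma \ref{lem.harm}. Set
\[
\delta=\frac{s_0}8,\qquad K=\big\lceil32\sqrt n\,s_0^{-3/2}\big\rceil,\qquad \eta=\frac{s_0}{4K},\qquad \eta_0=\frac{\eta^2}8 .
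\]
Let $g_k(r)=\max(0,1-|r/\delta-k|)$ be the hat function centered at $k\delta$. For $1\le k\le K$ and $m\ge1$, define
\[
\mathcal F_{k,m}(\bz)=g_k(\|\bz\|)\,\Y_m(\bz/\|\bz\|),\qquad \T_{k,m}=\E\,\mathcal F_{k,m}(\bz),
\]
with $\mathcal F_{k,m}(\mathbf 0)=0$. Each $\T_{k,m}$ is traceless and fixed by $\GW$. In particular, it vanishes for $m\le2$.

\begin{lemma}\label{lem.det}
If $n\ge n_0$ and $s\ge s_0\ge e^{-n/200}$, then $\|\T_{k,m}\|\ge\eta_0$ for some $k\le K$ and $3\le m\le n/4$.
\end{lemma}

\begin{lemma}\label{lem.ker}
Let $3\le m\le n/4$ and $\T=\sum_{i=1}^Nc_i\Y_m(\bth_i)$. From the $c_i$ and $\bth_i$, one can compute $\|\T\|$ and all coefficients of the quartic $\|\T\bv^2\|^2$ in $N^2n^C$ operations.
\end{lemma}

\begin{lemma}\label{lem.tpm}
Let $n\ge n_0$ and $\|\widehat{\mathcal S}-\SW\|\le\zeta\le n^{-4}$. From $\widehat{\mathcal S}$ and $\zeta$, in $n^C\log(1/\zeta)$ operations and with probability at least $0.99$, one obtains all $\bw_i$ within $5n^2\zeta$, up to order and one global sign.
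\end{lemma}

\subsection{The algorithm and its analysis}

\begin{proof}[Proof of Theorem \ref{thm.rec}]
Put $\zeta=\alpha n^{-4}$ and $\beta=\zeta\eta_0^2/(9n^2)$. Draw $N$ samples and proceed as follows.
\begin{enumerate}
\item Let $\bar\by$ be the sample mean, and let $\mathbf L\mathbf L\tp$ be the Cholesky factorization of the sample covariance. Put $\hat\bz_i=\mathbf L^{-1}(\by_i-\bar\by)$.
\item Among the tensors $\widehat\T_{k,m}=\frac1N\sum_i\mathcal F_{k,m}(\hat\bz_i)$ with $k\le K$ and $3\le m\le n/4$, let $\widehat\T$ have the largest norm. If $\|\widehat\T\|<\eta_0/2$, report that $s<s_0$.
\item Otherwise take the traceless part of the quartic $\|\widehat\T\bv^2\|^2$, scale it to norm $\sqrt{n(1+d^{-3}-\lambda_0)}$, and add $\lambda_0\|\bv\|^4$. Call the result $\widehat{\mathcal S}$.
\item Apply Lemma \ref{lem.tpm} to $\widehat{\mathcal S}$ to obtain $\hat\bw_i$, and return $\mathbf b_i=\mathbf L\hat\bw_i$.
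\end{enumerate}
By Lemmas \ref{lem.ker} and \ref{lem.tpm}, the number of operations is polynomial in $N,K,n$ and $\log(1/\zeta)$.

\emph{Whitening.} Let $\bar\bz$ and $\mathbf M$ be the sample mean and covariance of the exactly whitened points $\bz_i$. The matrix $\mathbf U=\mathbf L^{-1}\bSig^{1/2}\mathbf M^{1/2}$ is orthogonal, and $\hat\bz_i=\mathbf U\mathbf M^{-1/2}(\bz_i-\bar\bz)$. Steps 2--4 commute with orthogonal maps, step 4 in law. So for the analysis we may take $\mathbf U=\mathbf I$. Then $\bz_i=\bar\bz+\mathbf M^{1/2}\hat\bz_i$ and $\bSig^{-1/2}\mathbf b_i=\mathbf M^{1/2}\hat\bw_i$. By (\ref{eq.mom}) and Chebyshev's inequality, with probability $0.99$,
\begin{equation}\label{eq.white}
\|\bar\bz\|+\|\mathbf M-\mathbf I\|\le Cn\sqrt{\frac\kappa N},\qquad
\Big(\frac1N\sum_i\|\hat\bz_i-\bz_i\|^2\Big)^{1/2}\le Cn^{3/2}\sqrt{\frac\kappa N}.
\end{equation}

\emph{Sampling.} The plane rotation taking $\bth$ to $\bth'$ is within $\|\bth-\bth'\|$ of $\mathbf I$ in operator norm. Hence $\Y_m$ is $m$-Lipschitz. Since $g_k$ is $1/\delta$-Lipschitz and $g_k(r)\le r/\delta$, the map $\mathcal F_{k,m}$ is $(m+1)/\delta$-Lipschitz. Its values have norm at most one, so $\frac1N\sum_i\mathcal F_{k,m}(\bz_i)$ estimates $\T_{k,m}$ with mean square error at most $1/N$. Combine this with (\ref{eq.white}) and a union bound over at most $Kn$ pairs. For some $N\le(n\kappa/(\alpha s_0))^C$, with probability $0.95$, both bounds in (\ref{eq.white}) are at most $\beta$, and
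\[
\|\widehat\T_{k,m}-\T_{k,m}\|\le\beta\quad\text{for all pairs $(k,m)$ in step 2.}
\]

\emph{Correctness.} On this event, a report in step 2 is correct by Lemma \ref{lem.det}. If there is no report, the exact tensor $\T$ corresponding to $\widehat\T$ has $\|\T\|\ge\eta_0/3$. Since $m\le n/4$, (\ref{eq.b}) gives $b\ge4\|\T\|^2/n^2$.

There is no nonzero traceless invariant of order two, so the traceless part of $\SW$ is $\mathcal S_0=\SW-\lambda_0\|\bv\|^4$. Its squared norm is $\sum_i\mathcal S_0\bw_i^4=n(1+d^{-3}-\lambda_0)$. By Theorem \ref{thm.land}, the traceless part of $\|\T\bv^2\|^2$ is $b\mathcal S_0$. That of $\|\widehat\T\bv^2\|^2$ differs from it by at most $(\|\T\|+\|\widehat\T\|)\beta\le2\beta$. After scaling,
\[
\|\widehat{\mathcal S}-\SW\|\le4\beta/b\le9n^2\beta/\eta_0^2=\zeta .
\]
Lemma \ref{lem.tpm} now gives $\|\bSig^{-1/2}\mathbf b_i-\bw_i\|\le5n^2\zeta+\beta\le\alpha$.
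\end{proof}

\subsection{Proof of the developed lemmas}

\begin{proof}[Proof of Lemma \ref{lem.det}]
Choose $\varphi$ in Definition \ref{def.vis} with standard deviation at least $3s_0/4$. Write $\bth=\bz/\|\bz\|$ and
\[
\tilde\varphi(\bz)=\sum_{k=0}^Kg_k(\|\bz\|)\,\varphi(k\delta\bth).
\]
Then $|\varphi-\tilde\varphi|\le\delta$ on the ball of radius $K\delta$, and $|\varphi-\tilde\varphi|\le2$ elsewhere. For every $\bO$, the two expectations at $\bO\bz$ therefore differ by at most $\delta+2n/(K\delta)^2\le s_0/4$. The term $k=0$ does not depend on $\bO$. So some term with $k\ge1$ has standard deviation at least $s_0/(2K)$. By Lemma \ref{lem.harm}(4), $\|\T_{k,m}\|\ge\eta$ for this $k$ and some $m\ge1$.

If $m\le n/4$, we are done. Otherwise we transfer the signal to a lower order. Let $\bz'$ be an independent copy of $\bz$, and put $t=\bth\tp\bth'$ and $G=g_k(\|\bz\|)g_k(\|\bz'\|)\in[0,1]$. For all $l\ge1$,
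\begin{equation}\label{eq.gram}
\|\T_{k,l}\|^2=\E\,[G\,P_l(t)] .
\end{equation}
Split the expectation in Lemma \ref{lem.harm}(2) according to whether $|\xi|\le1/2$. For $|t|\le1/2$ and $m>n/4$, this gives
\[
|P_m(t)|\le2^{-m/2}+2e^{-(d-1)/8}\le3e^{-n/12}.
\]
Also $\eta^2\ge e^{-n/40}/(Cn)\ge6e^{-n/12}$ for large $n$. Hence $\E[G;\,|t|>1/2]\ge\eta^2/2$.

Let $j$ be the least integer with $4^{-j}\le\eta^2/4$. Then $4^{-j}>\eta^2/16$, and $j\le d/32$ for large $n$. By (\ref{eq.gram}) and Lemma \ref{lem.harm}(3),
\[
\max_{1\le l\le2j}\|\T_{k,l}\|^2\ \ge\ \E[G\,t^{2j}]-\Big(\frac{2j}d\Big)^j\ \ge\ 4^{-j}\frac{\eta^2}2-16^{-j}\ \ge\ \frac{\eta^4}{64}=\eta_0^2 .
\]
Since $2j\le n/4$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.ker}]
We have $\|\T\|^2=\sum_{i,j}c_ic_jP_m(\bth_i\tp\bth_j)$. By polarization, a quartic is determined by $O(d^4)$ of its values. So it suffices to compute $\langle\Y_m(\bth)\bv^2,\Y_m(\bth')\bv^2\rangle$ for given $\bth,\bth',\bv$.

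Choose orthonormal coordinates in which these three vectors lie in the span of the first three axes, and put $R=x_4^2+\dots+x_d^2$. The form of $\Y_m(\bth)$ is an explicit combination of the terms $(\bth\tp\bx)^{m-2j}\|\bx\|^{2j}$. Contracting twice with $\bv$ means applying $\partial_{\bv}^2/(m(m-1))$. Thus both contracted forms can be expanded, in polynomial time, in the $O(m^3)$ forms $x_1^{e_1}x_2^{e_2}x_3^{e_3}R^{e}$ of degree $m-2$.

The inner product of two forms $f,h$ of this degree is $f(\partial)h/(m-2)!$. So the listed forms are orthogonal, with squared norms $e_1!\,e_2!\,e_3!\prod_{j=1}^e2j(d+2j-5)/(m-2)!$. This gives the required inner product.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.tpm}]
Suppose that an iterate is a multiple of $\bv=\bw_1+\mathbf h$, where $\mathbf h\perp\bw_1$ and $\rho:=\max_j|\bw_j\tp\mathbf h|\le1/8$. Then $\|\mathbf h\|\le\sqrt n\rho$ and $\|\bv\|^2\le n$. For $j\ge2$, put $t_j=\bw_j\tp\bv=-1/d+\bw_j\tp\mathbf h$, so that $|t_j|\le1/4$. Let $\bar t$ be the average of $t_2^3,\dots,t_n^3$. Since $\sum_j\bw_j=\mathbf 0$,
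\[
\SW\bv^3=(1-\bar t)\bw_1+\mathbf h',\qquad \mathbf h'=\sum_{j\ge2}(t_j^3-\bar t)\bw_j\perp\bw_1 .
\]
Here $|\bar t|\le1/64$, and $|\bw_j\tp\mathbf h'|=\frac nd|t_j^3-\bar t|\le\frac nd\cdot\frac38\rho$ for $j\ge2$. Using $\widehat{\mathcal S}$ adds a vector of norm at most $\zeta n^{3/2}$. So the next iterate satisfies
\[
\rho'\le\rho/2+2\zeta n^{3/2}\le1/8 .
\]
After $J=\lceil\log_2(1/\zeta)\rceil$ steps, the normalized iterate is within $5n^2\zeta$ of $\pm\bw_1$. The same holds for every $\bw_i$.

Start from a standard Gaussian vector. With probability at least $n^{-C}$, its component along $\bw_i$ exceeds $16\sqrt{\log n}$. Independently, with probability at least $1/2$, the orthogonal component has inner product at most $2\sqrt{\log n}$ in absolute value with every $\bw_j$. So polynomially many starts include, with probability $0.99$, one with $\rho\le1/8$ for each $i$.

Run $J$ steps from each start, and keep the unit vectors with $\widehat{\mathcal S}\bv^4\ge0.995$. The good starts pass this test, since $\SW\bw_i^4>1$. Conversely, $\SW\bv^4\le\frac nd\max_i(\bw_i\tp\bv)^2$. So for large $n$, a vector that passes has $(\bw_i\tp\bv)^2\ge0.99$, and hence $\rho\le1/8$, for some $i$. After $J$ further steps, every kept vector is within $5n^2\zeta$ of some $\pm\bw_i$. Keep one vector near each line, and choose the signs so that all inner products with the first one are negative. This is correct because the errors are $O(n^{-2})$, while $\bw_i\tp\bw_j=-1/d$.
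\end{proof}

\section{Proof of Theorem \ref{thm.learn}}\label{sec.learn}

Either the simplex can be found, and we symmetrize the sample by permutations, or the law is almost spherical, and we symmetrize it by rotations. We work in $\mathbb H$, and constants in this section depend on $\varepsilon$ and $\kappa$. Let $\nu_{\bu}=\frac1n\sum_i\delta_{u_i}$, and let $\bu^\downarrow$ be the sorted vector. Then
\begin{equation}\label{eq.sort}
\|\bu^\downarrow-\bv^\downarrow\|=\sqrt n\,W_2(\nu_{\bu},\nu_{\bv}).
\end{equation}
Two exchangeable vectors can be coupled by sorting both and applying the same uniform permutation. So (\ref{eq.sort}) turns couplings of the measures $\nu$ into couplings of the vectors.

\begin{lemma}\label{lem.sph}
There are $A_1,n_1$ such that $n\ge n_1$ and $s\le n^{-A_1}$ imply $W_2(\bz,\|\bz\|\bom)\le\varepsilon\sqrt n$.
\end{lemma}

\begin{proof}
Let $\gamma_k$ be the moments of $N(0,1)$. By the method of moments, there is $r$ such that every law whose first $r$ moments are within $1/r$ of the $\gamma_k$ is within $\varepsilon/4$ of $N(0,1)$ in $W_2$. Define
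\[
\Psi(\bu)=\sum_{k=3}^r\Big(n^{k/2-1}\sum_iu_i^k-\gamma_k\|\bu\|^k\Big)^2 .
\]
Since $\gamma_k=0$ for odd $k$, this is a sum of nonnegative forms of degree at most $2r$, each of norm at most $n^C$. Write $\bom$ as a centered and normalized Gaussian vector. The law of large numbers, together with the boundedness of each moment of $\sqrt n\,\omega_1$, gives $\E\Psi(\bom)\to0$.

Let $\tilde\bz=\bz/\max(1,\|\bz\|)$. For a unit vector $\bv$, the function $\bz\mapsto(\bv\tp\tilde\bz)^k$ is bounded by $1$ and $k$-Lipschitz. By Definition \ref{def.vis}, the form
\[
\bv\mapsto\E(\bv\tp\tilde\bz)^k-\E(\|\tilde\bz\|\,\bv\tp\bom)^k
\]
has $L^2$ norm at most $ks$ on the sphere. By Lemma \ref{lem.harm}(5), the moment tensors of $\tilde\bz$ and $\|\tilde\bz\|\bom$ up to order $2r$ differ by at most $n^Cs$. For large $A_1$, it follows that $\E\Psi(\tilde\bz)\le\E\Psi(\bom)+1/n\to0$, uniformly over the models.

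So outside an event of probability $p=o(1)$, either $\|\bz\|\le1$, or both $\nu_{\sqrt n\bz/\|\bz\|}$ and $\nu_{\sqrt n\bom}$ are within $\varepsilon/4$ of $N(0,1)$. By (\ref{eq.sort}), (\ref{eq.mom}) and the Cauchy--Schwarz inequality,
\[
W_2(\bz,\|\bz\|\bom)^2\le\E\big\|\bz^\downarrow-\|\bz\|\bom^\downarrow\big\|^2\le\varepsilon^2n/4+4+4n\sqrt{\kappa p}.
\]
This is at most $\varepsilon^2n$ for large $n$.
\end{proof}

\begin{lemma}\label{lem.emp}
There is $N_0$, independent of $n$, with the following property. Let $\bz_1,\dots,\bz_N$ be samples, with $N\ge N_0$. Let $I$ be a uniform index and $\mathbf P$ a uniform element of $\GW$. With probability $0.99$ over the samples,
\[
W_2(\bz,\mathbf P\bz_I)\le\varepsilon\sqrt n,\qquad W_2(\|\bz\|\bom,\|\bz_I\|\bom)\le\varepsilon\sqrt n .
\]
\end{lemma}

\begin{proof}
The laws on $\R$ with fourth moment at most $R$ form a $W_2$-compact set. It contains $\nu_{\bz}$ with probability at least $1-\kappa/R$. Partition it into $J$ cells of diameter at most $\varepsilon/20$. Given the samples, couple $\nu_{\bz}$ and $\nu_{\bz_I}$ so that they lie in the same cell as often as possible. The failure probability $p$ satisfies $\E p\le\kappa/R+\sqrt{J/N}$.

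On failure, the squared distance is at most $2(\|\bz\|^2+\|\bz_I\|^2)/n$. By (\ref{eq.mom}), the expected cost is at most $\varepsilon^2/400+4\sqrt{\kappa\,\E p}$. This is below $\varepsilon^2/100$ if $R$, and then $N_0$, are large. Markov's inequality and (\ref{eq.sort}) give the first claim. The second follows from the first by taking norms in an optimal coupling.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.learn}]
Enlarge $n_1$ so that Theorem \ref{thm.rec} applies with $s_0=n^{-A_1}$ for all $n\ge n_1$. Claim (2) then follows from Lemma \ref{lem.sph}.

For (1), first let $n<n_1$. The argument of Lemma \ref{lem.emp}, with cells in a ball of $\R^d$, shows that the empirical law of a bounded number of samples suffices.

Now let $n\ge n_1$, and assume that $\varepsilon<1$. Run the algorithm of Section \ref{sec.rec} with this $s_0$, with $\alpha=\varepsilon/n^2$, and with $N\ge N_0$. If it finds a frame, output
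\[
\by'=\bar\by+\mathbf L\widehat{\mathbf P}\hat\bz_I,\qquad \widehat{\mathbf P}=\frac dn\sum_i\hat\bw_{\pi(i)}\hat\bw_i\tp,
\]
where $\pi$ is a uniform permutation. For the exact frame, with either sign, $\widehat{\mathbf P}$ is a uniform element of $\GW$. Using the $\hat\bw_i$ changes it by at most $2n\alpha$. If instead the algorithm reports that $s<s_0$, output $\by'=\bar\by+\|\hat\bz_I\|\mathbf L\bom$.

By (\ref{eq.white}), the estimated whitening and frame contribute at most $\varepsilon\sqrt n$ to the error. By Lemma \ref{lem.emp}, and in the second case also Lemma \ref{lem.sph}, the total error is at most $3\varepsilon\sqrt n$ with probability at least $0.89$. Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm.low}}\label{sec.low}

\begin{proof}
(1): Fix the random choices of the algorithm, and answer each query by $\E\varphi(\|\bz\|\bom)$. This fixes all queries and the output, independently of $\bO$. Each answer is the mean over $\bO$ of the true value $\E_{\bz}\varphi(\bO\bz)$, whose variance is at most $L^2s^2$. By Chebyshev's inequality, all answers are valid except with probability $s^2qL^2/\tau^2$. A fixed vector is within $1/2$ of $\pm\bO\bw_i$ with probability at most $2e^{-d/8}$, by Lemma \ref{lem.harm}(2).

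(2): Fix an integer $r>\max(3,2A)$. Constants now depend on $r$. Gaussian quadrature provides distinct nodes $c_1,\dots,c_r$ and positive weights $p_j$ that reproduce $\gamma_0,\dots,\gamma_r$. Choose integers $n_j$ with sum $n$ and $n_j/n\to p_j$. Consider the map
\[
(c_1',\dots,c_r')\mapsto\Big(\sum_j\frac{n_j}n\,(c_j')^k\Big)_{1\le k\le r}.
\]
Its limiting Jacobian $(kp_jc_j^{k-1})$ at the nodes is invertible. By the implicit function theorem, for large $n$ it has a continuous local inverse on a fixed neighborhood $\mathbb U$ of $(\gamma_1,\dots,\gamma_r)$, with values $|c_j'|\le B$. Shrink $\mathbb U$ so that its fourth coordinate stays below $4$.

Let $\bv$ be uniform on the sphere of radius $\sqrt d$ in $\mathbb H$. Its first $r$ coordinate moments are continuous functions of $d/n$ and the empirical moments of $n$ independent Gaussians. So they lie in $\mathbb U$ except with a probability smaller than any fixed power of $1/n$. Condition on this event. Let $\bz$ be a uniform permutation of the vector that has $n_j$ coordinates equal to $c_j'$ and the same first $r$ power sums as $\bv$. Then $\bz\in\mathbb H$, $\|\bz\|^2=d$ and $|z_i|\le B$. It is the whitened vector of the model with weights $x_i=(1+z_i/B)/n$, whose kurtosis is at most $5$ for large $n$.

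\emph{The visibility is small.} Let $\bth=\bz/\sqrt d$ and $\T_m=\E\Y_m(\bth)$. For $1\le m\le r$, the function $\langle\T_m,\Y_m(\cdot)\rangle$ is a symmetric form of degree $m$, so it depends only on the first $r$ power sums. It is bounded by one on the unit sphere and has mean zero there. Hence its expectation $\|\T_m\|^2$ is smaller than any fixed power of $1/n$.

For $m>r$, let $t=\bth\tp\bth'$ with an independent copy $\bth'$. Given the two multisets of coordinates, $t$ is a function of a uniform permutation. It has mean zero and changes by at most $4B^2/d$ under a transposition. Azuma's inequality gives $\E|t|^r\le Cn^{-r/2}$. By Lemma \ref{lem.harm}(2),
\[
\|\T_m\|^2=\E P_m(t)\le\E\big(t^2+(1-t^2)\xi^2\big)^{r/2}\le Cn^{-r/2}.
\]
Since $\|\bz\|$ is constant, Lemma \ref{lem.harm}(4) yields $s^2\le Cn^{-r/2}$.

\emph{No fixed output is accurate.} The function $F(\bu)=(\sum_i\max(0,|u_i|-B)^2)^{1/2}$ is $1$-Lipschitz, and $F(\bz)=0$. On the other hand, $F(\bv)/\sqrt n$ converges in probability to a positive constant, which we call $3\varepsilon$. Let $\bO,\bO'$ be independent Haar matrices on $\mathbb H$. The vector $\bO\tp\bO'\bz$ is uniform on the sphere. So with probability $1-o(1)$ over the two matrices,
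\[
W_2(\bO\bz,\bO'\bz)\ge\E_{\bz}F(\bO\tp\bO'\bz)>2\varepsilon\sqrt n .
\]
If a fixed law is within $\varepsilon\sqrt n$ of $\bO\bz$ with probability $p$, the triangle inequality gives $p^2=o(1)$, uniformly in that law. By (1), the algorithm succeeds with probability at most $o(1)+Cn^{-r/2}qL^2/\tau^2$. The claim follows because $r/2>A$.
\end{proof}

\section{Identifiability and the exceptional cases}\label{sec.id}

Theorem \ref{thm.rec} leaves out small $n$ and exponentially small $s$. For identifiability alone, the classification of reflection groups gives a complete answer.

\begin{proposition}
Let $n\notin\{3,5,8,9\}$. If $\by$ is not elliptical, its law determines the simplex in Definition \ref{def.model} up to order and homothety. For each $n\in\{3,5,8,9\}$ this statement is false.
\end{proposition}

\begin{proof}
Two representations of the same law give frames $\mathbf W,\mathbf W'$ whose groups preserve the law of $\bz$. The closed group $\mathbb G$ that they generate is irreducible and generated by reflections. It is not the full orthogonal group, so it is finite by Lemma \ref{lem.group}.

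Let $n\ge6$ and $n\ne8,9$. The groups $B_d$ and $D_d$ map to $S_d$ with abelian kernel. Since $S_n$ has no nontrivial abelian normal subgroup and $n>d$, they do not contain $S_n$. The group $E_6$ does not contain $S_7$, because its order $51840$ is not divisible by $7$. So $\mathbb G$ has type $A_d$, and $\GW=\mathbb G_{\mathbf W'}$.

For $n=4$, the group $H_3$ is excluded because it has no element of order four. In $B_3$ the reflections form conjugacy classes of sizes three and six. Both groups are then generated by the second class, so again $\GW=\mathbb G_{\mathbf W'}$.

The lines fixed pointwise by the largest number of transpositions are those through the $\bw_i$. Since the inner products in a frame are negative, $\mathbf W'=\pm\mathbf W$ up to order.

For $n=3,5,8,9$, the group $\GW$ is a proper subgroup of $I_2(9),H_4,E_7,E_8$, respectively. All reflections in these groups are conjugate, so $\GW$ is not normal. Hence some element maps $\mathbf W$ to a frame different from $\pm\mathbf W$. The uniform law on a nonzero orbit is not elliptical, and it has exchangeable barycentric coordinates for both frames.
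\end{proof}

\section{Conclusion and future work}\label{sec.con}

The regular simplex tensor governs a whole nonparametric class of data. By the parity inequality (\ref{eq.par}), every nonzero traceless exchangeable simplex tensor of order $3\le m<(n+3)/2$ contracts to it with a positive coefficient. For large $n$, bounded kurtosis and $s\ge e^{-n/200}$, this gives recovery in time polynomial in $n$ and $1/s$.

Some limitations remain. The constants $n_0$ and $C$ are large and have not been optimized. The lower bounds concern only statistical query algorithms with Lipschitz queries. Exchangeability excludes Dirichlet laws with unequal parameters, which are covered by \cite{LDA}. It would be interesting to extend Theorem \ref{thm.rec} to all $n\ge10$ and all $s>0$, and to find a weighted form of (\ref{eq.par}).

\appendix
\section{Appendix}

We state here the known results used above.

\begin{lemma}[Wang \cite{Wang}, order four]\label{lem.wang}
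For $n\ge4$, the local maximizers of $\SW\bv^4$ on the unit sphere are $\pm\bw_1,\dots,\pm\bw_n$.
\end{lemma}

\begin{proof}
For convenience we give the short argument in this order. At a local maximizer $\bu\in\mathbb H$, all coordinates are roots of a cubic $f(x)=x^3-\lambda x-c$, where $\lambda=\sum_iu_i^4$. Moreover, $\sum_if'(u_i)h_i^2\le0$ for all $\mathbf h\perp\mathbf 1,\bu$. So a root with $f'>0$ occurs at most once. A coordinate of largest absolute value is such a root, because $\lambda\le\max_iu_i^2$. If only two values occur, $\bu$ therefore corresponds to some $\pm\bw_i$.

If three values occur, they sum to zero and the outer two occur once each. Since $n\ge4$, the middle one is zero, and $\bu=(1,-1,0,\dots,0)\tp/\sqrt2$ up to order. Then $\mathbf h=(n-2,n-2,-2,\dots,-2)\tp$ gives $\sum_if'(u_i)h_i^2=2(n-2)(n-3)>0$, a contradiction. Finally, a global maximizer exists, and all $\pm\bw_i$ have the same value.
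\end{proof}

\begin{lemma}[Spherical harmonics, see \cite{AH}]\label{lem.harm}
Let $d\ge3$, and let $P_m$ be the Gegenbauer polynomial for the sphere in $\R^d$, normalized by $P_m(1)=1$.

(1): $\Y_m$ commutes with orthogonal maps, and $\langle\Y_m(\bth),\Y_m(\bth')\rangle=P_m(\bth\tp\bth')$.

(2): $|P_m(t)|\le\E(t^2+(1-t^2)\xi^2)^{m/2}$, where $\xi$ is a coordinate of a uniform unit vector in $\R^{d-1}$. A coordinate of a uniform unit vector in $\R^k$ exceeds $x$ in absolute value with probability at most $2e^{-kx^2/2}$.

(3): $t^{2j}$ is a convex combination of $P_0,P_2,\dots,P_{2j}$, in which $P_0$ has weight at most $(2j/d)^j$.

(4): Let $g\in[0,1]$ and a unit vector $\bth$ be random, and let $\psi$ be continuous on the sphere with $|\psi|\le1$. Then
\[
\operatorname{Var}_{\bO}\E[g\,\psi(\bO\bth)]\le\sup_{m\ge1}\|\E[g\,\Y_m(\bth)]\|^2 .
\]

(5): A tensor of order $k$ satisfies $\|\T\|^2\le(d+2k)^k\,\E(\T\bom^k)^2$.
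\end{lemma}

Claim (1) is the addition theorem. Claim (2) consists of Laplace's formula $P_m(t)=\E(t+\mathrm i\sqrt{1-t^2}\,\xi)^m$ and the usual bound for spherical caps. Claim (3) follows by splitting $\bth^{\circ2j}$ into orthogonal irreducible components; the weight of $P_0$ is $\E\omega_1^{2j}$.

For (4), expand $\psi=\sum_m\psi_m$ in spherical harmonics. By Schur orthogonality, the variance equals $\sum_{m\ge1}\|\psi_m\|_{L^2}^2\|\E[g\,\Y_m(\bth)]\|^2$. For (5), let $\mathbf g$ be a standard Gaussian vector. The top Hermite component gives $\E(\T\mathbf g^k)^2\ge k!\,\|\T\|^2$, and $\E\|\mathbf g\|^{2k}\le(d+2k)^k$.

\begin{lemma}[Reflection groups]\label{lem.group}
Let $\mathbb G$ be the closure of a group generated by reflections of $\R^d$, and suppose that it is irreducible. If $\mathbb G$ is infinite, it is the full orthogonal group \cite{EP}. If it is finite, its type is $A_d$, $B_d$, $D_d$, $I_2(k)$, $H_3$, $H_4$, $F_4$, $E_6$, $E_7$ or $E_8$, where the subscript is the dimension \cite{Hum}. The groups $I_2(9),H_4,E_7,E_8$ contain reflection subgroups of types $A_2,A_4,A_7,A_8$, respectively \cite{DPR}.
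\end{lemma}

\end{document}
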